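\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VL}{V_{\mathrm{LUE}}}
\newcommand{\VG}{V_{\mathrm{Gin}}}
\newcommand{\VR}{V_{\mathrm{res}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{On the CLT for the LUE conditioned on the Ginibre spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

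\begin{abstract}
The Laguerre Unitary Ensemble (LUE) with fixed parameter $\alpha$ describes the squared singular values of an $n\times n$ induced complex Ginibre matrix $G$. We ask how much of the noise in its linear statistics is determined by the complex eigenvalues of $G$. For bounded test functions satisfying Hu's $H^{1/2}$-type condition, we prove a central limit theorem (CLT) conditionally on the whole spectrum of $G$. The conditional mean is asymptotically a radial statistic of the eigenvalues, obtained from the Poisson integral of the test function along the radius ending at the hard edge. The fraction of the variance explained by the eigenvalues is governed by an operator with purely absolutely continuous spectrum $[0,1]$. At the hard edge the dependence is much stronger: the logarithm of the ratio of the two sides of Weyl's $k$th inequality has variance bounded uniformly in $n$ and $k$. For $1\ll k\ll n$ it is asymptotically Gaussian, with an explicit variance.
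\end{abstract}

\maketitle

\section{Introduction and main results}
A square matrix has two spectra, its eigenvalues and its singular values. Fix an integer $\alpha\ge0$ and let $G$ be a random complex $n\times n$ matrix with density proportional to
\[
|\det G|^{2\alpha}e^{-n\Tr G^*G}.
\]
This is the induced Ginibre ensemble \cite{FBKSZ}. For $\alpha=0$ the entries are i.i.d.\ complex Gaussians of variance $1/n$. Let $z_1,\dots,z_n$ be the eigenvalues of $G$, listed by increasing modulus, and let $\lambda_1\le\dots\le\lambda_n$ be those of $M=G^*G$. The $\lambda_j$ form the Laguerre Unitary Ensemble (LUE), with density proportional to
\begin{equation}\label{eq:density}
\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j\lambda_j^\alpha e^{-n\lambda_j}.
\end{equation}
They fill $[0,4]$ and have a hard edge at $0$, while the $z_j$ fill the unit disk. We consider the linear statistics
\begin{equation}\label{eq:stats}
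\cN_n[f]:=\sum_{j=1}^nf(\lambda_j),\qquad \cZ_n[g]:=\sum_{j=1}^ng(|z_j|^2),
\end{equation}
and write $X^\circ:=X-\EE X$ for a centred random variable.

The fluctuations of each spectrum separately are well understood. For unitarily invariant ensembles the CLT goes back to Johansson \cite{Jo}, and for the LUE it was proved under nearly minimal regularity by Hu \cite{Hu}. Call $f:[0,\infty)\to\RR$ \emph{admissible} if it is bounded, measurable, and for some $\varepsilon>0$ satisfies Hu's condition
\begin{equation}\label{eq:adm}
\int_0^{4+\varepsilon}\!\!\int_0^{4+\varepsilon}\Big(\frac{f(x)-f(y)}{x-y}\Big)^2\sqrt{\frac{|4-x|\,y}{|4-y|\,x}}\,dx\,dy<\infty .
\end{equation}
For such $f$, the statistic $\cN_n^\circ[f]$ is asymptotically Gaussian and (\cite{Hu}, Theorem 1.1 and Lemma 3.3)
\begin{equation}\label{eq:Hu}
\lim_{n\to\infty}\Var\cN_n[f]=\VL[f]:=\frac14\sum_{k\ge1}kc_k^2,\qquad c_k:=\frac2\pi\int_0^\pi f(2-2\cos\theta)\cos k\theta\,d\theta .
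\end{equation}
For the eigenvalues, when $\alpha=0$, Rider and Vir\'ag \cite{RV} found an $H^1$ noise in the disk and an independent $H^{1/2}$ noise on the circle. For a radial statistic $\cZ_n[g]$ their variance is
\begin{equation}\label{eq:VG}
\VG[g]:=\int_0^1tg'(t)^2\,dt .
\end{equation}

Hu contrasts these two limits, observing that the hard edge carries no additional noise whereas the unit circle does. But the two noises come from one and the same matrix, which suggests a question. \emph{How much of the LUE noise is already contained in the Ginibre spectrum, and what is the role of the hard edge?}

Deterministically, the only constraints between the two spectra are Weyl's inequalities \cite{We,Ho}, which we write as
\begin{equation}\label{eq:Weyl}
W_k:=\sum_{j=1}^k\log\frac{|z_j|^2}{\lambda_j}\ge0\quad(1\le k<n),\qquad W_n=0 .
\end{equation}
For bi-unitarily invariant matrices, Kieburg and K\"osters \cite{KK} showed that the law of either spectrum determines the law of the other. Allard and Kieburg \cite{AK} computed the joint density of one eigenvalue modulus and $k$ singular values at finite $n$, and Allard \cite{Al} found its microscopic hard edge limit. On the side of limit theorems, Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES} proved a joint CLT for resolvents of the Hermitizations of $G-z$, for general i.i.d.\ entries. The unconditional joint Gaussianity of smooth statistics of the two spectra, and their covariance, should be regarded as implicit in that work. As far as we know, there is no earlier CLT for the singular values conditioned on \emph{all} the eigenvalues, and no earlier result on the fluctuations of $W_k$.

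Let $\cF_n$ be the $\sigma$-field generated by $z_1,\dots,z_n$. For centred random variables $X_n$ we write $X_n\rightsquigarrow\sigma^2$ if
\begin{equation}\label{eq:arrow}
\EE X_n^2\to\sigma^2\quad\text{and}\quad\EE[e^{isX_n}\mid\cF_n]\to e^{-s^2\sigma^2/2}\ \text{ in probability, for every }s\in\RR .
\end{equation}
Thus $X_n$ is asymptotically Gaussian and asymptotically independent of every function of the eigenvalues, however nonlinear or local. Since \eqref{eq:arrow} makes $X_n^2$ uniformly integrable, it also implies $\EE[X_n\mid\cF_n]\to0$ in $L^2$ and $\Var(X_n\mid\cF_n)\to\sigma^2$ in $L^1$. With $c_k$ as in \eqref{eq:Hu}, define
\begin{equation}\label{eq:P}
\cP f(t):=\frac12\sum_{k\ge1}c_k(1-t)_+^k\quad(t>0),\qquad
\VR[f]:=\frac18\sum_{k,l\ge1}\frac{(kc_k-lc_l)^2}{(k+l)(k+l-1)} .
\end{equation}
Our results are the following. In all of them $\alpha$ is fixed.

\begin{theorem}\label{thm:main}
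If $f$ is admissible, then
\[
\cN_n^\circ[f]-\cZ_n^\circ[\cP f]\rightsquigarrow\VR[f],\qquad\text{and}\qquad \VL[f]=\VG[\cP f]+\VR[f].
\]
In particular, $\EE[\cN_n^\circ[f]\mid\cF_n]-\cZ_n^\circ[\cP f]\to0$ in $L^2$.
\end{theorem}

\begin{corollary}\label{cor:spec}
For admissible $f$ with $\VL[f]>0$, the explained fraction of the variance converges:
\[
\lim_{n\to\infty}\frac{\Var\EE[\cN_n[f]\mid\cF_n]}{\Var\cN_n[f]}=\frac{\VG[\cP f]}{\VL[f]} .
\]
The right side is the Rayleigh quotient of an operator unitarily equivalent to multiplication by $\pi\xi/\sinh\pi\xi$ on $L^2(0,\infty)$. As $f$ varies it takes exactly the values in $(0,1)$. For each $\delta\in(0,4)$, it is bounded away from $1$ among functions which are constant on $[0,\delta]$.
\end{corollary}

\begin{theorem}\label{thm:det}
If $\eta\to0$ and $n\eta\to\infty$, then $\Var\log\det(M+\eta^2)=\log\frac1{2\eta}+o(1)$, whereas
\[
\Big(\sum_{j=1}^n\log\frac{\lambda_j+\eta^2}{|z_j|^2+\eta}\Big)^\circ\rightsquigarrow1-\log2 .
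\]
\end{theorem}

\begin{theorem}\label{thm:Weyl}
\textup{(a)} Uniformly in $1\le k\le n$, each of $\sum_{j\le k}\log\lambda_j$ and $\sum_{j\le k}\log|z_j|^2$ has standard deviation $\sqrt{\log k}+O(1)$, while their difference satisfies $\Var W_k=O(1)$.

\textup{(b)} If $k\to\infty$ and $k/n\to0$, then $W_k^\circ$ converges in distribution, and with its second moment, to a centred Gaussian of variance
\[
\sigma_W^2=\log\frac\pi2+\frac4\pi\int_0^{2/\pi}\frac{\arctan s}{s}\,ds-\frac{7\zeta(3)}{2\pi^2}\approx0.804 .
\]
\end{theorem}

The transform $\cP$ gives a probabilistic meaning to an auxiliary object of \cite{Hu}. There the Chebyshev--Poisson semigroup $e^{-\tau K}$ (\cite{Hu}, Lemma 3.1) serves to compare two seminorms. Up to an additive constant, $\cP f(|z|^2)$ is one half of $e^{-\tau K}f$ \emph{evaluated at the hard edge}, at the time given by $e^{-\tau/2}=1-|z|^2$. This function of $z$ vanishes on the unit circle, so the explained part of the LUE noise involves only the $H^1$ noise of \cite{RV}.

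The form $\VR$ vanishes exactly when $kc_k$ is constant, that is, when $f(x)=a\log x+a'$ on $[0,4]$. This is the identity $W_n=0$. The logarithm just fails to have finite $\VL$, and Corollary \ref{cor:spec} shows that no admissible statistic with $\VL[f]>0$ is asymptotically determined by the eigenvalues, or independent of them. Theorems \ref{thm:det} and \ref{thm:Weyl} show that at the hard edge the single identity $W_n=0$ propagates to every scale, up to a deterministic shift and an error of bounded variance.

Our proofs use the complex Gaussian structure in an essential way, and we make no claim about other entry distributions.

\subsection{Methodology}
Theorem \ref{thm:main} and Corollary \ref{cor:spec} are proved in Section \ref{sec:main}, and Theorems \ref{thm:det} and \ref{thm:Weyl} in Section \ref{sec:edge}. There are four steps.
\begin{enumerate}
\item We condition on the eigenvalues using the Schur form, as is done for eigenvector overlaps in \cite{CM,BoD}. Any eigenvalue may be placed last, and then $|z_j|^2$ enters $M$ as the strength of a rank one perturbation. This identifies the derivative of $\log\det(M+x)$ in $|z_j|^2$.
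\item By Kostlan's theorem \cite{Ko} the moduli may be taken independent. A Poincar\'e inequality then shows that the conditional law of the residual hardly depends on them.
\item A loop equation in the manner of \cite{Jo}, taken on the negative axis, gives the law of $\log\det(M+x)$ whenever $n^2x\to\infty$. Dividing characteristic functions gives the law of the residual. Hu's theorem \eqref{eq:Hu} is used only to pass to admissible $f$.
\item A partial sum of ordered points is the maximum of a concave family of linear statistics. Chaining reduces $W_k$ to one member of this family.
\end{enumerate}

\subsection{On notation and convention}
\begin{enumerate}
\item The constants $C,c>0$, and those in $O(\cdot)$, may depend on $\alpha$ and on quantities declared fixed. They never depend on $n$, $j$, $k$ or the spectral parameters $u,x,y$.
\item $\|\cdot\|_p$ is the $L^p(\PP)$ norm. For complex variables $\Var X=\EE|X^\circ|^2$ and $\Cov(X,X')=\EE[X^\circ X']$. The bilinear form of a quadratic form $V$ is written $V[f,g]$.
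\item The main definitions are: $\cN_n,\cZ_n$ in \eqref{eq:stats}; $\VL$ in \eqref{eq:Hu}; $\VG$ in \eqref{eq:VG}; $\rightsquigarrow$ in \eqref{eq:arrow}; $\cP,\VR$ in \eqref{eq:P}; $\ell_x,b_x,\omega_x,\kappa_x$ in \eqref{eq:b}; $L_x,Z_x,Y_x$ in \eqref{eq:LZY}.
\end{enumerate}

\section{The conditional CLT (proof of Theorem \ref{thm:main})}\label{sec:main}

\subsection{Relevant models and background}
For $r\in(0,\infty)^n$, let $R(r)$ be the upper triangular matrix with diagonal $\sqrt{r_1},\dots,\sqrt{r_n}$ and with i.i.d.\ centred complex Gaussians of variance $1/n$ above the diagonal. Let $Q_r$ be the law of the spectrum of $R(r)^*R(r)$. The next lemma collects standard facts.

\begin{lemma}\label{lem:model}
The law $Q_r$ is invariant under permutations of $r$. The conditional law of $(\lambda_j)$ given $\cF_n$ is $Q_{(|z_1|^2,\dots,|z_n|^2)}$. The set $\{|z_j|^2\}$ is distributed as $\{r_j\}$, where the $r_j$ are independent and $nr_j$ has the Gamma law of shape $j+\alpha$.
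\end{lemma}
\begin{proof}
Let $w$ list the eigenvalues in a uniformly random order, independent of $G$. Take a Schur form $G=U(\operatorname{diag}(w)+T)U^*$, choosing the free phases in $U$ uniformly. The Jacobian is $\prod_{i<j}|w_i-w_j|^2$ (\cite{HKPV}, Section 6.3), and $\Tr G^*G=\sum|w_j|^2+\Tr T^*T$. Hence $T$ is independent of $w$ and has i.i.d.\ Gaussian entries above the diagonal. Multiplying $\operatorname{diag}(w)+T$ on the left by a diagonal unitary matrix removes the phases of $w$. It changes neither the singular values nor the law of $T$.

So the law of $(\lambda_j)$ given $w$ is $Q_{(|w_j|^2)}$. As the order is independent of $G$, this is also the law given $\cF_n$. This proves the second claim, and the first for almost every $r$, hence for all $r$ by weak continuity. The last claim is Kostlan's theorem \cite{Ko}, valid for any radial weight (\cite{HKPV}, Section 4.7).
\end{proof}

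From now on the $r_j$ are these independent variables, and $(\lambda_j)$ has law $Q_r$ given $r$. Conditioning on $\cF_n$ is replaced by conditioning on the vector $r$. We use two Poincar\'e inequalities for locally Lipschitz $\Phi$:
\begin{equation}\label{eq:Poinc}
\Var\Phi(r)\le\frac1n\sum_j\EE\big[r_j|\partial_j\Phi|^2\big],\qquad
\Var\Phi(r)\le\sum_j\frac Cj\,\EE|r_j\partial_j\Phi|^2 .
\end{equation}
Both follow by tensorization from one variable. The first is the spectral gap of the Laguerre operator. The second holds because $\log r_j$ has a log-concave density and variance $1/j+O(1/j^2)$, and the Poincar\'e constant of a log-concave law on $\RR$ is at most $12$ times its variance \cite{Bo}.

The average of the densities of the $r_j$ is $p_n(t)=\PP(\alpha\le\mathrm{Poisson}(nt)<n+\alpha)$. It is at most $1$ and tends to $1$ on $(0,1)$. Consequently
\begin{equation}\label{eq:radial}
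\Var\cZ_n[g]\le\int_0^\infty tg'(t)^2p_n(t)\,dt,\qquad \int_1^\infty p_n(t)\,dt\to0 .
\end{equation}

Put $t_j=\EE r_j=(j+\alpha)/n$. Suppose that $b\ge1/n$, or that $b\ge0$ and $j\ge10$. The moments of the Gamma law give
\begin{equation}\label{eq:mom}
\Big\|\frac1{r_j+b}\Big\|_6\le\frac{Cn}{j+nb},\qquad \Big\|\frac{r_j-t_j}{t_j+b}\Big\|_{12}\le\frac{C\sqrt j}{j+nb}.
\end{equation}
Since $|\log(1+v)-v|\le v^2\max(1,(1+v)^{-1})$, H\"older's inequality yields
\begin{equation}\label{eq:lin}
\Big\|\log\frac{r_j+b}{t_j+b}-\frac{r_j-t_j}{t_j+b}\Big\|_3\le\frac{Cj}{(j+nb)^2}.
\end{equation}

For the singular values we need one a priori bound. The idea of dominating a test function by a single resolvent is taken from Breuer and Duits \cite{BD2}.

\begin{lemma}\label{lem:dom}
Let $\psi(\lambda)=a/(\lambda-w)$, where $a\in\mathbb C$ and $w\in\mathbb C\setminus[0,\infty)$, and suppose $|\psi|\le1$ on $[0,\infty)$. If $|f(\lambda)-f(\mu)|\le A|\psi(\lambda)-\psi(\mu)|$ for all $\lambda,\mu>0$, then $\Var\cN_n[f]\le A^2$.
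\end{lemma}
\begin{proof}
Let $\Pi$ be the projection of $L^2(\lambda^\alpha e^{-n\lambda}d\lambda)$ onto the polynomials of degree less than $n$, and let $K_n$ be the correlation kernel of the LUE. Then
\[
\Var\cN_n[f]=\frac12\iint|f(\lambda)-f(\mu)|^2K_n(\lambda,\mu)^2\,d\lambda\,d\mu=\|(1-\Pi)f\Pi\|_{\mathrm{HS}}^2 .
\]
By the first formula it suffices to treat $f=\psi$. The operator $(1-\Pi)\psi\Pi$ has norm at most $1$. It has rank at most $1$, because it kills the polynomials of degree less than $n$ that vanish at $w$.
\end{proof}

\subsection{Setup}
For $x>0$ define
\begin{equation}\label{eq:b}
\ell_x(\lambda):=\log(\lambda+x),\quad b_x:=\frac{x+\sqrt{x^2+4x}}2,\quad \omega_x:=\frac1{1+b_x},\quad \kappa_x:=n\sqrt x .
\end{equation}
Then $b_x=x+x/b_x$, $\ x/b_x=1-\omega_x$ and $x=\omega_x+\omega_x^{-1}-2$. Also $b_x\ge\sqrt x$, and $b_x\le2\sqrt x$ if $x\le1$. From $2-2\cos\theta+x=\omega_x^{-1}|1-\omega_xe^{i\theta}|^2$ we see that $\ell_x$ has coefficients $c_k=-2\omega_x^k/k$. Hence
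\begin{equation}\label{eq:logs}
\VL[\ell_x,\ell_y]=-\log(1-\omega_x\omega_y),\qquad \cP\ell_x(t)=\log\frac{t+b_x}{1+b_x}\quad(0<t\le1).
\end{equation}
Accordingly we set
\begin{equation}\label{eq:LZY}
L_x:=\log\det(M+x),\qquad Z_x:=\sum_j\log(r_j+b_x),\qquad Y_x:=L_x-Z_x .
\end{equation}

By a \emph{logarithmic} test function we mean $f=\sum_{i=1}^ma_i\ell_{x_i}$, where $m$ and the real numbers $a_i$ are fixed, while $x_i\in[n^{-2},1]$ may depend on $n$. For such $f$ we write
\[
L=\sum_i a_iL_{x_i},\qquad Z=\sum_i a_iZ_{x_i},\qquad Y=L-Z,\qquad \kappa=\min_i\kappa_{x_i}\ge1 .
\]

We record the identity between the three forms here. We have
\[
\int_0^1t(1-t)^{k+l-2}dt=\frac1{(k+l)(k+l-1)},\qquad \sum_{l\ge1}\frac1{(k+l)(k+l-1)}=\frac1k .
\]
So whenever $\VL[f]<\infty$, the following double series converges absolutely, and expanding the square in \eqref{eq:P} gives
\begin{equation}\label{eq:split}
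\VG[\cP f]=\frac14\sum_{k,l\ge1}\frac{kc_k\,lc_l}{(k+l)(k+l-1)}=\VL[f]-\VR[f].
\end{equation}

\subsection{The singular value term}
For $u>0$ put
\[
h_u(\lambda):=\frac u{\lambda+u},\qquad H_u:=\cN_n[h_u],\qquad \bar H_u:=\frac{nu}{b_u},\qquad \cD_u:=\sum_ih_u(\lambda_i)\,\lambda_i\partial_{\lambda_i}.
\]
Below, $\Psi$ is a symmetric $C^1$ function on $[0,\infty)^n$ which, together with its gradient, grows at most polynomially.

\begin{lemma}\label{lem:loop}
We have $\EE H_u\le\kappa_u$ for all $u>0$, and $\|H_u-\bar H_u\|_2\le C$ for $u\ge n^{-2}$. Moreover, there are numbers $d_u\in[nb_u,nb_u+\alpha]$ and functions $E_x$ of $(\lambda_j)$, with $0\le E_x\le2/\kappa_x$ and $|\cD_uE_x|\le6/\kappa_x$, such that
\begin{equation}\label{eq:stein}
\Cov(\Psi,L_x-E_x)=\int_x^\infty\EE\Big[\frac{\cD_u\Psi}{H_u+d_u}\Big]\frac{du}u .
\end{equation}
\end{lemma}
\begin{proof}
The function $\lambda h_u(\lambda)$ vanishes at $0$, and its divided difference is $h_u(\lambda)h_u(\mu)$. Integrating by parts against \eqref{eq:density} therefore gives
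\[
\EE\big[\Psi\,\big(H_u^2+(\alpha+nu)H_u-n^2u\big)\big]=-\EE\,\cD_u\Psi .
\]
With $\Psi=1$ we get $\EE H_u^2\le\kappa_u^2$. Factor the quadratic as $(H_u-e_u)(H_u+d_u)$ with $e_u,d_u>0$. For $\alpha=0$ we have $e_u=\bar H_u$ and $d_u=nb_u$. Both numbers are $1$-Lipschitz in $\alpha$, and $d_u$ is increasing in $\alpha$. In particular $d_u\ge\kappa_u$. Replacing $\Psi$ by $\Psi/(H_u+d_u)$, we obtain
\begin{equation}\label{eq:loop}
\EE[\Psi\,(H_u-e_u+\epsilon_u)]=-\EE\frac{\cD_u\Psi}{H_u+d_u},\qquad \epsilon_u:=\frac{\cN_n[h_u^2(1-h_u)]}{(H_u+d_u)^2}\in[0,\kappa_u^{-1}].
\end{equation}
Taking $\Psi=1$ shows that $\EE(H_u+\epsilon_u)=e_u$. Thus $|\EE H_u-\bar H_u|\le\alpha+\kappa_u^{-1}$, while $\Var H_u\le1$ by Lemma \ref{lem:dom}.

The left side of \eqref{eq:loop} is therefore $\Cov(\Psi,H_u+\epsilon_u)$. We have $u\partial_uL_u=H_u$, and $L_u^\circ\to0$ in $L^2$ as $u\to\infty$. Integrating against $du/u$ gives \eqref{eq:stein} with $E_x=\int_x^\infty\epsilon_u\,du/u$. Finally, $\lambda h_u'=-h_u(1-h_u)$, so
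\[
\sum_i\lambda_i|\partial_{\lambda_i}\epsilon_u|\le\frac{H_u}{(H_u+d_u)^2}+\frac{2H_u^2}{(H_u+d_u)^3}\le\frac3{\kappa_u}.
\]
The bounds on $E_x$ follow from $\int_x^\infty\kappa_u^{-1}du/u=2/\kappa_x$.
\end{proof}

\begin{prop}\label{prop:L}
For logarithmic $f$ and fixed $s\in\RR$,
\[
\Var L=\VL[f]+O(\kappa^{-1/2}),\qquad \EE e^{isL^\circ}=e^{-s^2\VL[f]/2}+O(\kappa^{-1/2}).
\]
\end{prop}
\begin{proof}
Let $u,x,y\ge n^{-2}$. We have $\cD_uL_y=\cN_n[h_u(1-h_y)]=u(H_u-H_y)/(u-y)$, so that $\cD_uL_y/(H_u+d_u)\in[0,1]$. Its deterministic counterpart is
\[
\Theta(u,y):=\frac{u(\bar H_u-\bar H_y)}{(u-y)(\bar H_u+nb_u)}=\frac{1-\omega_u}{1+\omega_u}\cdot\frac{\omega_u\omega_y}{1-\omega_u\omega_y}\in[0,1].
\]
Since $du/u=-\frac{1+\omega_u}{1-\omega_u}\,d\omega_u/\omega_u$, we have $\int_x^\infty\Theta(u,y)\,du/u=\VL[\ell_x,\ell_y]$. Lemma \ref{lem:loop} gives
\[
\Big\|\frac{\cD_uL_y}{H_u+d_u}-\Theta(u,y)\Big\|_2\le\min\Big(1,\frac C{\kappa_u}\Big(1+\frac u{|u-y|}\Big)\Big)\le\frac C{\sqrt{\kappa_u}}\Big(1+\frac u{|u-y|}\Big)^{1/2}.
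\]
Integrating in $u$,
\begin{equation}\label{eq:kernel}
\Big\|\int_x^\infty\frac{\cD_uL_y}{H_u+d_u}\frac{du}u-\VL[\ell_x,\ell_y]\Big\|_2\le C\kappa_x^{-1/2}.
\end{equation}

Applying \eqref{eq:stein} at $y$ with $\Psi=E_x$ shows that $\Cov(E_x,L_y)=O(\kappa_x^{-1}\kappa_y^{-1})$. Applying it at $x$ with $\Psi=L_y$ then gives $\Cov(L_x,L_y)=\VL[\ell_x,\ell_y]+O(\kappa_x^{-1/2})$, which proves the first claim. For the second, take $\Psi=e^{isL^\circ}$. By \eqref{eq:stein} and \eqref{eq:kernel}, the function $\chi(s)=\EE\Psi$ satisfies
\[
\chi'(s)=-s\VL[f]\chi(s)+O\big((1+|s|)\kappa^{-1/2}\big).
\]
Integrating this equation, with $\chi(0)=1$ and $\VL[f]\ge0$, finishes the proof.
\end{proof}

\subsection{The eigenvalue term}

\begin{lemma}\label{lem:Z}
For logarithmic $f$ we have $\Var Z=\VG[\cP f]+O(\kappa^{-1/2})$. If $\kappa\to\infty$ and $\VG[\cP f]$ is bounded, then $\EE e^{isZ^\circ}=e^{-s^2\VG[\cP f]/2}+o(1)$.
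\end{lemma}
\begin{proof}
Let $x,y$ be among the $x_i$. By independence, \eqref{eq:mom} and \eqref{eq:lin},
\[
\Cov(Z_x,Z_y)=\frac1n\sum_j\frac{t_j}{(t_j+b_x)(t_j+b_y)}+O\Big(\sum_j\frac{j^{3/2}}{(j+\kappa)^3}\Big),
\]
and the error is $O(\kappa^{-1/2})$. The main term is a Riemann sum of a unimodal function bounded by $n/\kappa$. By \eqref{eq:logs} it equals $\VG[\cP\ell_x,\cP\ell_y]+O(\kappa^{-1})$. The same estimates show that the third absolute central moments of the independent summands of $Z$ add up to $O(\kappa^{-1/2})$. Lyapunov's theorem gives the second claim.
\end{proof}

\subsection{Decoupling}
The next proposition is the central step. It holds even when the variances of $L$ and $Z$ diverge.

\begin{prop}\label{prop:dec}
Let $f$ be logarithmic, and let $\phi:\RR\to\mathbb C$ be $C^1$ with $|\phi'|\le1$. Then
\[
\Var\EE[\phi(Y)\mid r]\le C\kappa^{-1/2},\qquad |\Cov(Y,Z)|\le C\kappa^{-1/4}.
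\]
\end{prop}
\begin{proof}
Fix $j$. By Lemma \ref{lem:model} we may compute conditional expectations with $r_j$ placed last, that is, with
\[
M=R^*R,\qquad R=\begin{pmatrix}S&v\\0&\sqrt{r_j}\end{pmatrix}.
\]
Here $S$, $v$ and $r_j$ are independent, and $v$ has i.i.d.\ Gaussian entries of variance $1/n$. For $x\in[n^{-2},1]$, the Schur complement formula gives
\begin{equation}\label{eq:schur}
\det(M+x)=\det(S^*S+x)\,(r_j+B_x),\qquad B_x:=x+v^*h_x(SS^*)v .
\end{equation}

We claim that $B_x$ is close to $b_x=x+\bar H_x/n$. Since $S^*S$ is a principal submatrix of $M$, interlacing gives $0\le H_x-\Tr h_x(SS^*)\le1$. Given $S$, the variable $v^*h_x(SS^*)v$ has mean $n^{-1}\Tr h_x(SS^*)$ and variance $n^{-2}\Tr h_x(SS^*)^2\le n^{-2}H_x$. The spectrum of $M$ has the law \eqref{eq:density}, so Lemma \ref{lem:loop} yields $\EE(B_x-b_x)^2\le C\kappa_x/n^2$.

Now differentiate in $r_j$, keeping all other entries of $R$ fixed. By \eqref{eq:schur},
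\[
|r_j\partial_jY_x|=\Big|\frac{r_j}{r_j+B_x}-\frac{r_j}{r_j+b_x}\Big|\le\frac{|B_x-b_x|}{r_j+b_x}.
\]
The numerator and denominator are independent, so by \eqref{eq:mom} the second moment of this ratio is at most $C\kappa_x/(j+\kappa_x)^2$. The function $\Phi(r)=\EE[\phi(Y)\mid r]$ does not depend on which coordinate was placed last. Jensen's inequality therefore gives, for every $j$,
\begin{equation}\label{eq:influence}
\EE|r_j\partial_j\Phi|^2\le C\sum_i\frac{\kappa_{x_i}}{(j+\kappa_{x_i})^2}.
\end{equation}
By the second inequality in \eqref{eq:Poinc}, $\Var\Phi\le C\sum_i\kappa_{x_i}^{-1}\log(2\kappa_{x_i})\le C\kappa^{-1/2}$.

For the covariance take $\phi(y)=y$ and treat the summands of $Z$ one at a time. The $j$th summand is a function of $r_j$ with variance at most $C/j$. By \eqref{eq:Poinc} and Jensen's inequality, $\Var\EE[Y\mid r_j]$ is at most $C/j$ times the right side of \eqref{eq:influence}. Hence
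\[
|\Cov(Y,Z)|\le C\sum_i\sum_j\frac{\sqrt{\kappa_{x_i}}}{j(j+\kappa_{x_i})}\le C\sum_i\frac{\log(2\kappa_{x_i})}{\sqrt{\kappa_{x_i}}}\le C\kappa^{-1/4}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:Y}
For logarithmic $f$ we have $\Var Y=\VR[f]+O(\kappa^{-1/4})$. If $\kappa\to\infty$, $\VL[f]$ is bounded and $\VR[f]\to\sigma^2$, then $Y^\circ\rightsquigarrow\sigma^2$.
\end{prop}
\begin{proof}
Write $\Var Y=\Var L-\Var Z-2\Cov(Y,Z)$. The first claim follows from the last three results and \eqref{eq:split}. By Proposition \ref{prop:dec}, $\EE[e^{isY^\circ}\mid r]-\EE e^{isY^\circ}\to0$ in $L^2$. Since $Z$ is a function of $r$, it follows that
\[
\EE e^{isL^\circ}=\EE e^{isY^\circ}\,\EE e^{isZ^\circ}+o(1).
\]
By Lemma \ref{lem:Z} and $\VG[\cP f]\le\VL[f]$, the last factor stays away from zero. Dividing by it and using Proposition \ref{prop:L} gives $\EE e^{isY^\circ}\to e^{-s^2\sigma^2/2}$.
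\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:spec}}
The relation $\rightsquigarrow$ is closed under approximation in $L^2$. Namely, if $X_n^{(m)}\rightsquigarrow\sigma_m^2$ for each $m$ and $\lim_m\limsup_n\|X_n-X_n^{(m)}\|_2=0$, then $\sigma_m^2$ has a limit $\sigma^2$ and $X_n\rightsquigarrow\sigma^2$. This is immediate from \eqref{eq:arrow}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The variance identity is \eqref{eq:split}. Let $\mathcal L$ be the span of the functions $\ell_x-\ell_y$ with fixed $x,y\in(0,1]$. Its elements are smooth and bounded, hence admissible. For $q\in\mathcal L$, \eqref{eq:logs} and \eqref{eq:radial} show that the associated variable $Z^\circ$ differs from $\cZ_n^\circ[\cP q]$ by $o(1)$ in $L^2$. So the theorem holds on $\mathcal L$ by Proposition \ref{prop:Y}.

The space $\mathcal L$ is dense for $\VL$. Indeed, if $\sum kc_k^2<\infty$ and $(c_k)$ is orthogonal to $\mathcal L$, then $\sum_{k\ge1}c_k\omega^k$ is constant on an interval of values of $\omega$, so all $c_k$ vanish.

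Let $f$ be admissible and $q\in\mathcal L$. Then $f-q$ is admissible, and \eqref{eq:Hu}, \eqref{eq:radial} and \eqref{eq:split} give
\[
\lim_{n\to\infty}\Var\cN_n[f-q]=\VL[f-q],\qquad \Var\cZ_n[\cP(f-q)]\le\VL[f-q].
\]
Also $\VR[f-q]\le\VL[f-q]$. Letting $\VL[f-q]\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spec}]
By Theorem \ref{thm:main}, $\EE\Var(\cN_n[f]\mid\cF_n)\to\VR[f]$. The limit follows from the law of total variance. In the orthonormal coordinates $\frac12\sqrt k\,c_k$, the form \eqref{eq:split} has the matrix
\[
\frac{\sqrt{kl}}{(k+l)(k+l-1)},\qquad k,l\ge1 .
\]
This is the matrix $B(1,1,2)$ of Kalvoda and \v{S}\v{t}ov\'i\v{c}ek. They proved (\cite{KS}, Theorem 3) that it is unitarily equivalent to multiplication by $|\Gamma(1+i\xi)|^2=\pi\xi/\sinh\pi\xi$ on $L^2(0,\infty)$. On a dense subspace, the Rayleigh quotient therefore ranges over an interval with closure $[0,1]$. It omits $0$ and $1$, since these are not eigenvalues.

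Suppose now that $f$ is constant on $[0,\delta]$, and subtract this constant. With $P_w$ the Poisson kernel of the disk,
\[
\cP f(t)=\frac1{2\pi}\int_0^\pi f(2-2\cos\theta)\,\big(P_{1-t}(\theta)-1\big)\,d\theta\qquad(0<t\le1).
\]
Since $\partial_wP_w(\theta)$ is bounded when $\theta$ stays away from $0$, we get
\[
\VG[\cP f]\le C_\delta\int_0^\pi f(2-2\cos\theta)^2\,d\theta\le C_\delta'\sum_{k\ge1}c_k^2 .
\]
The second inequality uses that $f$ vanishes on an interval. The last form is compact relative to $\VL$. So the supremum of the Rayleigh quotient over the closed subspace of such $f$ is attained, and is therefore less than $1$.
\end{proof}

\section{The hard edge (proofs of Theorems \ref{thm:det} and \ref{thm:Weyl})}\label{sec:edge}

\subsection{Regularized determinants}
Define
\[
\gamma(v):=\frac v2\coth\frac v2-\log\Big(2\cosh\frac v2\Big).
\]
This function is even, decays exponentially, and has $\gamma(0)=1-\log2$.

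\begin{prop}\label{prop:edge}
We have $\Var Y_x\le C$ for all $x\in[n^{-2},1]$. If $\eta\to0$ and $n\eta\to\infty$, then for fixed $a_1,\dots,a_m\in\RR$ and $p_1,\dots,p_m>0$,
\[
\sum_ia_iY^\circ_{p_i^2\eta^2}\rightsquigarrow\sum_{i,l}a_ia_l\,\gamma\big(\log(p_i/p_l)\big).
\]
\end{prop}
\begin{proof}
By \eqref{eq:logs} and \eqref{eq:split}, $\VR[\ell_x]=\omega_x-\log(1+\omega_x)\le1$. So the first claim follows from Proposition \ref{prop:Y}. If $x=p^2\eta^2$ and $y=q^2\eta^2$, then $b_x\sim p\eta$ and $b_y\sim q\eta$, whence
\begin{equation}\label{eq:scaling}
\begin{split}
\VL[\ell_x,\ell_y]&=-\log\eta-\log(p+q)+o(1),\\
\VG[\cP\ell_x,\cP\ell_y]&=-\log\eta-\frac{p\log p-q\log q}{p-q}+o(1),
\end{split}
\end{equation}
where the quotient means $1+\log p$ if $p=q$. The difference tends to $\gamma(\log(p/q))$, which gives the convergence of the variances.

If $\sum a_i=0$, the terms $\log\eta$ cancel, $\VL$ is bounded, and Proposition \ref{prop:Y} applies. In general, subtract
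\[
\Big(\sum_ia_i\Big)\frac1N\sum_{l=1}^NY^\circ_{4^l\eta^2}
\]
to make the coefficients sum to zero. Since $\gamma$ decays exponentially, the limiting variance of this correction is $O(1/N)$. Let $N\to\infty$ and use closure under approximation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
The variance of the log-determinant follows from Proposition \ref{prop:L} and \eqref{eq:scaling}. Proposition \ref{prop:edge} gives $Y^\circ_{\eta^2}\rightsquigarrow1-\log2$. It remains to replace $b_{\eta^2}=\eta+O(\eta^2)$ by $\eta$. By \eqref{eq:radial}, the resulting error has variance at most $C\eta^4\int_0^\infty t(t+\eta)^{-4}dt=O(\eta^2)$.
\end{proof}

\subsection{From partial sums to linear statistics}
We first extract two consequences of Lemma \ref{lem:dom}, both uniform in the position $a$.

\begin{lemma}\label{lem:apriori}
Let $\phi:\RR\to\RR$ be Lipschitz, $a\in\RR$ and $0<\delta\le1$.
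\begin{enumerate}
\item If $|\phi'(y)|\le e^{-|y-a|}$, then $\Var\cN_n[\phi\circ\log]\le16$.
\item If $|\phi'|\le1$ and $\phi$ vanishes outside $[a,a+\delta]$, then $\Var\cN_n[\phi\circ\log]\le C\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $x=e^a$. For (1) take $\psi=h_x$, which is monotone and satisfies $|\frac d{dy}h_x(e^y)|\ge\frac14e^{-|y-a|}$. For (2) take $\psi(\lambda)=x\delta/(\lambda-x-ix\delta)$. The function $f=\phi\circ\log$ is supported in $[x,x+2x\delta]$. For $\lambda$ in this interval and any $\mu>0$,
\[
|f(\lambda)-f(\mu)|\le\delta\min\Big(1,\frac{|\lambda-\mu|}{x\delta}\Big)\le C\delta\,|\psi(\lambda)-\psi(\mu)|.\qedhere
\]
\end{proof}

Let $\nu(x)=\#\{j:\lambda_j\le x\}$. For $1\le k<n$, define $x_k$ by $\EE\nu(x_k)=k$.

\begin{lemma}\label{lem:loc}
We have $c(k/n)^2\le x_k\le C(k/n)^2$ and $\PP(|\log(\lambda_k/x_k)|>s)\le Ce^{-s/2}$ for $s>0$. If $k\to\infty$ and $k/n\to0$, then $\sqrt{x_k}\sim\pi k/(2n)$ and $\lambda_k/x_k\to1$ in probability.
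\end{lemma}
\begin{proof}
Since $\nu(x)\le2H_x$, Lemma \ref{lem:loop} gives $\EE\nu(x)\le2n\sqrt x$. Thus $x_k\ge(k/2n)^2$ and $\PP(\lambda_k\le x)\le2n\sqrt x/k$.

For the upper tail we allow any $k\le n$, and use
\[
3h_u(\lambda)-h_{4u}(\lambda)=\frac{u(8u-\lambda)}{(\lambda+u)(\lambda+4u)}\le2\cdot\one_{\lambda\le8u}.
\]
As $\bar H_u/\kappa_u=\sqrt{\omega_u}$ is decreasing, $3\bar H_u-\bar H_{4u}\ge\bar H_u$. Suppose $u\le1$ and $\kappa_u\ge8k$, so that $\bar H_u\ge\kappa_u/2\ge4k$. Then $\lambda_k>8u$ forces $3H_u-H_{4u}\le\bar H_u/2$. By Lemma \ref{lem:loop} and Chebyshev's inequality, this has probability at most $C\kappa_u^{-2}$. Hence $\PP(\lambda_k>x)\le Ck^2/(n^2x)$ for all $x\le8$, the case $\kappa_u<8k$ being trivial.

The standard bound on the norm of a Gaussian matrix gives $\PP(\lambda_n>x)\le e^{-cnx}$ for $x\ge C$. So for $x>8$ we have $\PP(\lambda_k>x)\le C\min(k^2/n^2,1/x)$. In all cases
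\begin{equation}\label{eq:tail}
\PP(\lambda_k>x)\le\frac{Ck}{n\sqrt x}.
\end{equation}
If $2k\le n$, then $\EE\nu(x_k)=k$ implies $\PP(\lambda_{2k}>x_k)\ge\frac12$, and \eqref{eq:tail} gives $x_k\le C(k/n)^2$. If $n/2<k<n$, it implies $\PP(\lambda_n>x_k)\ge1/n$, so that $x_k\le C$. This proves the first two claims.

Finally let $k\to\infty$ and $\eta=k/n\to0$. For each $p>0$, Lemma \ref{lem:loop} gives, in $L^2$,
\[
\frac1k\sum_jh_p(\lambda_j/\eta^2)=\frac{H_{p\eta^2}}k\to\sqrt p=\int_0^\infty h_p(\lambda)\frac{d\lambda}{\pi\sqrt\lambda}.
\]
Apply the continuity theorem for Stieltjes transforms to the measure $k^{-1}\sum_j\delta_{\lambda_j/\eta^2}$ and to its expectation. It shows that $\nu(s\eta^2)/k$, in probability, and $\EE\nu(s\eta^2)/k$ both tend to $2\sqrt s/\pi$. Hence $\lambda_k/\eta^2$ and $x_k/\eta^2$ tend to $\pi^2/4$.
\end{proof}

\begin{lemma}\label{lem:sortL}
Let $\Delta:=\cN_n[\log\max(\,\cdot\,,x_k)]-k\log x_k-\sum_{j>k}\log\lambda_j$. Then $\|\Delta\|_2\le C$. If $k\to\infty$ and $k/n\to0$, then $\|\Delta\|_2\to0$.
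\end{lemma}
\begin{proof}
Put $y_j=\log\lambda_j$ and $a_k=\log x_k$, and consider the concave function
\[
\Lambda(a):=ka+\sum_j\min(y_j-a,0).
\]
Its maximum is $\Lambda(y_k)=\sum_{j\le k}y_j$, while the deterministic function $a\mapsto\EE\Lambda(a)$ is maximal at $a_k$. With $\Lambda^\circ$ the centred random function, we get
\begin{equation}\label{eq:sandwich}
0\le\Delta=\Lambda(y_k)-\Lambda(a_k)\le\Lambda^\circ(y_k)-\Lambda^\circ(a_k).
\end{equation}

Let $\vartheta(s)=\min(s_+,1)$ and $0<\delta\le1$. The increment $\Lambda^\circ(a+\delta)-\Lambda^\circ(a)$ is the centred statistic of $\delta\,\vartheta((y-a)/\delta)$. Put $\delta_i=2^i\delta$, choose $m$ with $\frac12<\delta_m\le1$, and write
\[
\vartheta(s/\delta)=\vartheta(s/\delta_m)+\sum_{0\le i<m}\big(\vartheta(s/\delta_i)-\vartheta(s/\delta_{i+1})\big).
\]
By Lemma \ref{lem:apriori}, each of these $m+1$ functions has a statistic of bounded variance. So the increment has $L^2$ norm at most $C\delta\log(2/\delta)$.

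The same bound holds in $L^4$. Indeed, for every orthogonal polynomial ensemble and bounded $f$, Breuer and Duits (\cite{BD1}, Theorem 3.1) proved that
\[
\PP(|\cN_n^\circ[f]|\ge s)\le2\exp\Big(-c\min\Big(\frac{s^2}{\Var\cN_n[f]},\frac s{\sup|f|}\Big)\Big)
\]
with an absolute constant $c>0$, and here $\sup|f|=\delta$.

Let $\Omega(\delta)=\sup_{|a-a_k|\le\delta}|\Lambda^\circ(a)-\Lambda^\circ(a_k)|$. Dyadic chaining gives, for $\delta\le1$,
\[
\|\Omega(\delta)\|_4\le C\sum_{i\ge0}2^{i/4}\,2^{-i}\delta\log(2^{i+1}/\delta)\le C\delta\log(2/\delta).
\]
Adding the corresponding bounds over unit intervals gives $\|\Omega(l)\|_4\le Cl$ for integers $l\ge1$. By \eqref{eq:sandwich} and Cauchy--Schwarz,
\[
\EE\Delta^2\le C\delta^2\log^2(2/\delta)+C\,\PP(|y_k-a_k|>\delta)^{1/2}+C\sum_{l\ge1}l^2\,\PP(|y_k-a_k|>l)^{1/2}.
\]
By Lemma \ref{lem:loc} this is bounded. If $k\to\infty$ and $k/n\to0$, the last two terms tend to zero by dominated convergence, and we then let $\delta\to0$.
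\end{proof}

\begin{lemma}\label{lem:sortZ}
Let $r_{(1)}\le\dots\le r_{(n)}$ be the order statistics of $r$, and let $\Delta':=\sum_{j>k}(\log r_{(j)}-\log r_j)$. Then $\Var\Delta'\le Ck^{-1/3}$.
\end{lemma}
\begin{proof}
Call $j$ misplaced if exactly one of $j$ and the rank of $r_j$ exceeds $k$. Almost everywhere, $|r_j\partial_j\Delta'|$ is the indicator that $j$ is misplaced. If $j$ is misplaced, then $r_i>r_l$ for some $i\le k<l$ with $j\in\{i,l\}$. Writing $q=l-i\ge|j-k|$, Chernoff's bound for Gamma variables gives
\[
\PP(r_i>r_l)\le\exp\Big(-\frac{q^2}{2(i+l+2\alpha)}\Big)\le\exp\Big(-\frac{cq^2}{k+q}\Big).
\]
So if $|j-k|\ge k^{2/3}$, the probability that $j$ is misplaced is at most $\sum_{q\ge|j-k|}e^{-c\sqrt q}$. The second inequality in \eqref{eq:Poinc} now gives
\[
\Var\Delta'\le\sum_{|j-k|<k^{2/3}}\frac Cj+C\sum_{q\ge k^{2/3}}qe^{-c\sqrt q}\le Ck^{-1/3}.\qedhere
\]
\end{proof}

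\subsection{Proof of Theorem \ref{thm:Weyl}}
Since $W_n=0$, we have $W_k=\sum_{j>k}(\log\lambda_j-\log r_{(j)})$. Thus, for $k<n$,
\begin{equation}\label{eq:W}
W_k^\circ=\Big(\cN_n[\log\max(\,\cdot\,,x_k)]-\sum_{j>k}\log r_j-\Delta-\Delta'\Big)^\circ .
\end{equation}

\begin{proof}[Proof of \textup{(a)}]
The terms $\Delta$ and $\Delta'$ have bounded variance by the last two lemmas. With $x=(k/n)^2$, write the rest of \eqref{eq:W} as
\[
\cN_n[\log\max(\,\cdot\,,x_k)-\ell_x]+Y_x+\Big(Z_x-\sum_{j>k}\log r_j\Big).
\]
As $x_k$ and $x$ are comparable, the first test function has derivative at most $Ce^{-|y-\log x|}$ in the variable $y=\log\lambda$. So the first term has bounded variance by Lemma \ref{lem:apriori}. The second has bounded variance by Proposition \ref{prop:edge}. By \eqref{eq:Poinc} and \eqref{eq:mom}, the variance of the third is at most
\[
\sum_{j\le k}\frac Cj\,\EE\frac{r_j^2}{b_x^2}+\sum_{j>k}\frac Cj\,\EE\frac{b_x^2}{(r_j+b_x)^2}\le C\sum_{j\le k}\frac j{k^2}+C\sum_{j>k}\frac{k^2}{j^3}\le C .
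\]
Hence $\Var W_k\le C$. Finally, $\sum_{j\le k}\log r_{(j)}=\sum_{j\le k}\log r_j-\Delta'$ and $\sum_{j\le k}\Var\log r_j=\log k+O(1)$. This gives the standard deviation of $\sum_{j\le k}\log|z_j|^2$, and subtracting $W_k$ gives that of $\sum_{j\le k}\log\lambda_j$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
We approximate the test function in \eqref{eq:W} by logarithmic ones. In the variable $h=1/(\lambda+1)\in[0,1]$,
\[
\log\max(\lambda,1)-\ell_1(\lambda)=\log\max(h,1-h),\qquad \ell_{p^2}(\lambda)-\ell_1(\lambda)=\log(1+(p^2-1)h).
\]
Fix a small $\delta>0$. Rounding off its corner, we write the first function as a $C^1$ function plus a $C$-Lipschitz function supported in $|h-\frac12|\le\delta$. The constants and the functions of the second kind span a dense subspace of $C^1[0,1]$, because the functions $1/(h+s)$, $s>0$, span a dense subspace of $C[0,1]$. So there is
\[
\tilde f=\text{const}+\sum_ia_i\ell_{p_i^2},\qquad\sum_ia_i=1,
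\]
with the following property. As a function of $y=\log\lambda$, the error $\log\max(\lambda,1)-\tilde f(\lambda)$ is the sum of a $C$-Lipschitz function supported in $|y|\le C\delta$ and a function with derivative at most $\delta e^{-|y|}$. By Lemma \ref{lem:apriori}, replacing $\log\max(\,\cdot\,,x_k)$ by $\tilde f(\,\cdot\,/x_k)$ changes \eqref{eq:W} by at most $C\delta$ in $L^2$. The same decomposition shows that $J(v):=e^{2v}\tilde f'(e^{2v})$ satisfies
\begin{equation}\label{eq:J}
\int_\RR|J(v)-\one_{v>0}|^2\,dv\le C\delta .
\end{equation}
In this paragraph $C$ does not depend on $\delta$.

By Lemmas \ref{lem:sortL} and \ref{lem:sortZ}, $W_k^\circ$ is therefore within $C\delta+o(1)$, in $L^2$, of
\begin{equation}\label{eq:approx}
\sum_ia_iY^\circ_{p_i^2x_k}+\sum_j\Big(\sum_ia_i\log(r_j+b_{p_i^2x_k})-\one_{j>k}\log r_j\Big)^\circ .
\end{equation}
By Proposition \ref{prop:edge} with $\eta=\sqrt{x_k}$, the first sum is asymptotically Gaussian and asymptotically independent of $r$. The second sum is a function of $r$ with independent terms. By \eqref{eq:lin}, linearizing these terms produces an error of variance $O(1/k)$, and by \eqref{eq:mom} Lyapunov's condition holds. The variance of the linearized sum is
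\[
\sum_j\frac1{j+\alpha}\Big(\sum_i\frac{a_it_j}{t_j+b_{p_i^2x_k}}-\one_{j>k}\Big)^2 .
\]
This is a Riemann sum in $t=t_j/\eta$, and $k/(n\eta)\to2/\pi$ by Lemma \ref{lem:loc}. Since $\sum a_i=1$, the bracket is $O(\min(t,1/t))$, so dominated convergence applies. Thus \eqref{eq:approx} converges in distribution, and with its second moment, to a centred Gaussian of variance
\begin{equation}\label{eq:sigmadelta}
\sigma_\delta^2=\sum_{i,l}a_ia_l\,\gamma\big(\log(p_i/p_l)\big)+\int_0^\infty\Big(\sum_i\frac{a_it}{t+p_i}-\one_{t>2/\pi}\Big)^2\frac{dt}t .
\end{equation}
It remains to show that $\sigma_\delta^2\to\sigma_W^2$ as $\delta\to0$.

Let $\rho(v)=\frac14\cosh^{-2}(v/2)$ be the logistic density, with Fourier transform $\hat\rho(\xi)=\pi\xi/\sinh\pi\xi$. The convolution of $\rho$ with $\log(1+e^v)$ is
\[
\int_0^\infty\frac{\log(1+e^vt)}{(1+t)^2}\,dt=\frac v{1-e^{-v}}=\frac v2\coth\frac v2+\frac v2 .
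\]
Hence $\gamma''=\rho*\rho-\rho$ and $\hat\gamma=(\hat\rho-\hat\rho^2)/\xi^2$. Put $w=\pi\xi/2$, $\beta=\log(\pi/2)$ and
\[
\mu(\xi):=\int_\RR e^{-i\xi v}J'(v)\,dv=\frac w{\sinh w}\sum_ia_ip_i^{-i\xi}.
\]
Apply Fourier inversion to the first term of \eqref{eq:sigmadelta}, and Plancherel's theorem in $\log t$ to the second. Since $\hat\rho=w/(\sinh w\cosh w)$, the result is
\[
\sigma_\delta^2=\frac1{2\pi}\int_\RR\bigg[|\mu|^2\Big(\frac{\tanh w}w-\frac1{\cosh^2w}\Big)+\Big|\frac\mu{\cosh w}-e^{i\beta\xi}\Big|^2\bigg]\frac{d\xi}{\xi^2}.
\]
By \eqref{eq:J} and Plancherel's theorem, $\int|\mu-1|^2\xi^{-2}d\xi\le C\delta$. The coefficient of $|\mu|^2$ in the first term lies in $[0,1]$ and is $O(\xi^2)$ at the origin. So the triangle inequality in $L^2$ lets us replace $\mu$ by $1$ in the limit:
\[
\lim_{\delta\to0}\sigma_\delta^2=\frac1\pi\int_\RR\Big(1-\frac{\cos\beta\xi}{\cosh w}\Big)\frac{d\xi}{\xi^2}-\frac1{2\pi}\int_\RR\Big(1-\frac{\tanh w}w\Big)\frac{d\xi}{\xi^2}.
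\]

Let $X$ be the logarithm of the modulus of a standard Cauchy variable. It is symmetric, its characteristic function is $1/\cosh w$, and $\PP(X>v)=\frac2\pi\arctan e^{-v}$. The first term is therefore
\[
\EE|X+\beta|=\beta+2\,\EE(X-\beta)_+=\log\frac\pi2+\frac4\pi\int_0^{2/\pi}\frac{\arctan s}s\,ds .
\]
For the second, use $\tanh(w)/w=\sum_{l\ge0}2/(w^2+w_l^2)$ with $w_l=(l+\frac12)\pi$. It equals
\[
\sum_{l\ge0}\int_0^\infty\frac{dw}{w_l^2(w^2+w_l^2)}=\frac\pi2\sum_{l\ge0}w_l^{-3}=\frac{7\zeta(3)}{2\pi^2}.
\]
So the limit is $\sigma_W^2$, as claimed.
\end{proof}

\end{document}
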